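# Characterizing Causal Explanations: Uniqueness of Counterfactual Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Plečko and Bareinboim proved that counterfactual Shapley values satisfy four explanatory desiderata, one of them only generically, and left uniqueness as a conjecture. We strengthen their theorem to a characterization, on causal models with real-valued variables and finitely supported noise. An attribution method is a positive multiple of the counterfactual Shapley value if and only if it satisfies their admissibility, effect scaling and normality desiderata and two weak conditions: total credit depends only on the distribution of the total effect, and duplicate variables receive equal credit. Linearity, continuity, marginality and efficiency are derived rather than assumed, and no condition can be dropped. We also show that the exception in their theorem is unavoidable under the first condition and removable without it. Finally, we show that no method satisfying the conditions is identified at any positive, unconfounded data distribution, even given the causal diagram, as long as some explanatory variable is an ancestor of the outcome.

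## 1 Introduction

Axioms can end a disagreement between explanation methods only if they leave one method standing. Lee, Plečko and Bareinboim [1] propose four axioms for attributions in structural causal models (SCMs): admissibility ($D_1$), power ($D_2$), effect scaling ($D_3$) and normality ($D_4$). Their main theorem [1, Thm. 3.3] states that *counterfactual Shapley values* ($L_3$ SVs) always satisfy $D_{1,3,4}$, and satisfy $D_2$ outside a null set of models. They note that other methods may also qualify, and conjecture that adding efficiency, symmetry and marginality makes $L_3$ SVs canonical [1, App. F].

Two questions remain. Do the desiderata determine the formula? And is the exception to $D_2$ necessary? We illustrate each with an example.

**Example 1.1 (Prize draw).** A prize is paid ($Y=1$) when a fair coin $X_1\in\{0,1\}$ and an independent fair spinner $X_2\in\{0,1,2\}$ both show 1. Given a win, the $L_3$ SVs are $(1/3,1/2)$. A second method averages these with the marginal contributions obtained by taking variables with fewer values first. It returns $(5/12,5/12)$. This method distributes the same total, ignores the names of variables, and satisfies $D_1$ and $D_3$ in every model. □

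**Example 1.2 (Cancellation).** Let $Y=X_1$ be uniform on $\{-1,0,1\}$, let $X_2$ be an unrelated coin, and observe $Y=0$. Any change to $X_1$ would have changed $Y$, yet the $L_3$ SV of $X_1$ is zero. □

We make three contributions.

1. **Conditions (Sec. 2):** We weaken efficiency and symmetry to two qualitative conditions, *budget* and *twins*. Neither refers to an expectation or a value function.
2. **Uniqueness (Sec. 3):** We prove that these conditions and $D_{1,3,4}$ hold exactly for the positive multiples of $L_3$ SVs (Thm. 3.2). The conjecture follows on our model class, without marginality (Cor. 3.3).
3. **Consequences (Sec. 4):** We determine the cost of removing the exception to $D_2$ (Thm. 4.1), prove a generic power guarantee that covers classifiers (Prop. 4.2), and prove non-identifiability at every positive unconfounded distribution (Thm. 4.3).

Complete proofs are in the appendix.

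**Preliminaries.** We use the SCM notation of [1, 2]. An SCM $\mathcal M$ has endogenous variables $\mathbf V$ and exogenous variables $\mathbf U$. A value $u$ of $\mathbf U$ is a *unit*, and $Y_z(u)$ is the outcome of $u$ under the intervention $z$.

Fix a why-query $w=\mathrm{Why}(Y{=}y\mid\mathbf e;\mathbf X)$. The evidence $\mathbf e$ includes $Y=y$ and is otherwise arbitrary. The explanatory variables are $\mathbf X=\{X_i:i\in N\}\subseteq\mathbf V\setminus\{Y\}$, where $N=\{1,\dots,n\}$ and $n\ge2$.

Let $\Omega_w$ be the class of recursive SCMs over $\mathbf V$ such that:

- all variables, exogenous and endogenous, are real-valued, and $P(\mathbf U)$ has finite support;
- $P(\mathbf e)>0$;
- no $X_i$ is almost surely constant. ($D_2$ and $D_3$ say nothing about constant variables.)

Confounding and causation among the $X_i$ are unrestricted. An explanatory variable attribution (EVA) is a map $\phi:\Omega_w\to\mathbb R^n$.

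## 2 Framework

We restate the desiderata, add two conditions (Sec. 2.1), and compare with earlier characterizations (Sec. 2.2).

### 2.1 Desiderata

For a model $\mathcal M$, write $\mu=P(\mathbf U\mid\mathbf e)$, $A=\operatorname{supp}\mu$, and $Q$ for the law of $\mathbf X$. An *assignment* $z$ gives real values to some of the coordinates in $N$. We write $i\in z$ if it assigns coordinate $i$, $|z|$ for the number of assigned coordinates, $z-i$ for $z$ with $i$ removed, and $t\subseteq z$ if $t$ is a restriction of $z$. Let $Q(z)$ be the probability that $\mathbf X$ agrees with $z$, and call $z$ *supported* if $Q(z)>0$.

The functional dependence of $Y$ on $X_i$ at a baseline $z\ni i$ is
$$c_i(u,z)=Y_{z-i}(u)-Y_z(u).$$
The but-for baselines are those with $|z|=1$.

**Definition 2.1 (Explanatory desiderata [1, Def. 2.4]).** Below, $u$ ranges over $A$ and $z$ over assignments containing $i$. The models $\mathcal M,\mathcal M'$ share $\mathbf U$ and $\mu$.

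- $D_1$: If $c_i(u,z)=0$ for all $u$ and all supported $z$, then $\phi_i=0$.
- $D_2$: If $c_i(u,z)\neq0$ for some $u$ and some supported $z$ with $|z|=1$, then $\phi_i\ne0$.
- $D_3$: Suppose $Q=Q'$ and $c_i\ge c_i'$ for all $u$ and all supported $z$, strictly at some pair with $|z|=1$. Then $\phi_i(\mathcal M)>\phi_i(\mathcal M')$.
- $D_4$: Suppose that for all $u$ and all $z$ supported in either model, $c_i=c_i'$ and $c_i(u,z)\,(Q(z)-Q'(z))\ge0$, strictly at some pair. Then $\phi_i(\mathcal M)>\phi_i(\mathcal M')$. □

These are the pointwise forms used in [1, Sec. D.5].

For independent $u\sim\mu$ and $u'\sim P(\mathbf U)$, let $\Delta_S=y-Y_{\mathbf X_S(u')}(u)$ and $\Delta=\Delta_N$. The *natural total effect* of $S$ is $v(S)=\mathbb E[\Delta_S]$. The $L_3$ SV is the Shapley value of $v$:
$$\phi_i^{L_3}=\sum_{u\in A}\sum_{z\ni i}\frac{(|z|-1)!\,(n-|z|)!}{n!}\,\mu(u)\,Q(z)\,c_i(u,z).\tag{1}$$

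In [1, Cor. A.18], *efficiency* means $\sum_i\phi_i=\mathbb E[\Delta]$. *Symmetry* means that $\phi_i=\phi_j$ whenever $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$. Both presuppose the value function $v$, so we replace them.

**Definition 2.2 (Budget and twins).** Call $X_i$ and $X_j$ *twins* if neither has an endogenous parent and there is a constant $\theta$ such that:

(i) $X_j(u)=X_i(u)+\theta$ for all $u$;

(ii) every other structural function is invariant under the swap $(x_i,x_j)\mapsto(x_j-\theta,\,x_i+\theta)$.

We consider two conditions on an EVA.

- $B$ **(Budget):** Two models in which $\Delta$ has the same law have the same total $\sum_i\phi_i$.
- $T$ **(Twins):** Twins receive equal attributions. □

Condition $B$ allows the total to be a median, an expected utility, or the probability that the outcome changes. Condition $T$ applies only when one quantity is recorded twice and the model treats both copies alike. Efficiency implies $B$, and symmetry implies $T$ (Sec. C.3).

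### 2.2 Prior Characterizations

Shapley [3] and Young [4] characterize the Shapley value of a given game. Young uses efficiency, symmetry and marginality, and we borrow his induction for the last step of our proof. Marginality with respect to $v$ already asserts that only $v$ matters. The desiderata do not assert this: they compare effects unit by unit and baseline by baseline, which leaves room for methods like that of Ex. 1.1. Einy and Haimanko [5] and Casajus [6] weaken efficiency to a gain-loss axiom, which is close in spirit to $B$, but they also start from a given game.

Sundararajan and Najmi [8], building on Friedman and Moulin [7], observe that such theorems leave the value function open. Their own characterization assumes linearity and a fixed baseline, and involves no causal structure.

Among recent papers, Li, Lee and Bareinboim [9] carry the sufficiency result to reinforcement learning. Urbaniak et al. [10] define a family of causal scores whose weights and scoring function are chosen by the user. Doron-Arad and Mossel [11] recover the Shapley value of a realized game from Shapley's axioms when counterfactual alternatives are present. We know of no earlier converse to [1, Thm. 3.3].

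## 3 Uniqueness of Counterfactual Shapley Values

Formula (1) embodies two choices: effects are summarized by their mean, and coalitions receive Shapley weights. We show that both are forced, starting with the mean.

**Theorem 3.1 (The total is the natural total effect).** *If $\phi$ satisfies $D_1$, $D_3$ and $B$, then there is a constant $\kappa>0$ such that $\sum_i\phi_i=\kappa\,\mathbb E[\Delta]$ on $\Omega_w$.* □

*Proof sketch.* When two perfectly correlated causes act additively, $D_3$ traps each attribution between totals of one-cause models. This gives Cauchy's equation, first in the effect sizes and then in their probabilities. See Sec. C.1. □

Our main result determines the individual attributions.

**Theorem 3.2 (Explanatory Uniqueness Theorem).** *An EVA satisfies $D_1$, $D_3$, $D_4$, $B$ and $T$ if and only if $\phi=\kappa\,\phi^{L_3}$ on $\Omega_w$ for a constant $\kappa>0$.* □

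*Proof sketch.* Normalize $\kappa=1$. Efficiency and $D_3$ make $\phi_i$ a continuous function of $c_i$ for fixed $\mu$ and $Q$. Then $D_4$ lets us move baseline probability wherever $c_i$ vanishes.

We replace the baseline values by unused labels, one value at a time. Before relabeling a value of $X_j$, we cancel the effects of the earlier variables at the affected baselines, leaving $c_j$ unchanged. A downward induction determines the other attributions, and efficiency then determines $\phi_j$. Fully relabeled variables can be realized as twins, which closes the induction. See Secs. C.2 and C.3. □

Thus a condition about exact duplicates fixes the attributions in models with no symmetry at all. The constant $\kappa$ may depend on the query, but not on the model.

**Corollary 3.3 (Conjecture of [1]).**

*(a) $\phi^{L_3}$ is the only EVA satisfying $D_{1,3,4}$, efficiency and symmetry.*

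*(b) Let $\Gamma$ be any real function of finitely supported laws. If the Shapley value of $S\mapsto\Gamma(\text{law of }\Delta_S)$ satisfies $D_1$ and $D_3$, then it is a positive multiple of $\phi^{L_3}$.* □

**Proposition 3.4 (Independence).** *Thm. 3.2 fails if any one of its five conditions is dropped.* □

Table 1 lists the counterexamples, which are defined in App. B.

**Table 1:** Each method violates exactly one condition of Thm. 3.2.

| Method | $D_1$ | $D_3$ | $D_4$ | $B$ | $T$ |
|---|---|---|---|---|---|
| Shifted | × | ✓ | ✓ | ✓ | ✓ |
| Equal split on mixed-sign models | ✓ | × | ✓ | ✓ | ✓ |
| Fewer values first (Ex. 1.1) | ✓ | ✓ | × | ✓ | ✓ |
| Cubed | ✓ | ✓ | ✓ | × | ✓ |
| Lower index first | ✓ | ✓ | ✓ | ✓ | × |

## 4 Power and Identification

By Thm. 3.2, all methods meeting its conditions violate $D_2$ on exactly the same models. The budget condition is what forces these violations.

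**Theorem 4.1 (The exception to power).**

*(a) No EVA satisfies $D_1$, $D_2$, $D_3$ and $B$.*

*(b) For every $\eta>0$, some EVA satisfies $D_{1:4}$ and $T$ on all of $\Omega_w$ and has $|\phi_i-\phi_i^{L_3}|\le\eta$ throughout.* □

Part (b) is a real-valued counterpart of the mean–variance pair in [1, Thm. A.17].

The null set excluded in the proof of [1, Lem. D.2] contains every model whose outcome mechanism repeats a value. That proof therefore gives no guarantee for classifiers. The next result covers them by holding the mechanisms fixed.

**Proposition 4.2 (Generic power for classifiers).** *Fix the structural equations and a finite set $W$ of units, at least one of which satisfies $\mathbf e$. Suppose that $y$ is the largest value of the outcome mechanism, and that $\mathbf X(W)$ is a product of sets of size at least two. Then $\phi^{L_3}$ satisfies $D_2$ for almost every distribution on $W$.* □

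The Explanatory Impossibility Theorem [1, Thm. 2.5] uses one data distribution and two models with different diagrams. Under $B$, the obstruction appears at every positive distribution of a known unconfounded diagram.

**Theorem 4.3 (Impossibility at every positive distribution).** *Let $\phi$ satisfy $D_1$, $D_3$ and $B$. Let $\mathcal G$ be a DAG over $\mathbf V$ with a directed path from some $X_k$ to $Y$. Let $p$ be a strictly positive distribution on a product of finite sets of size at least two, which factorizes along $\mathcal G$ and has $p(\mathbf e)>0$. Then two models in $\Omega_w$ have diagram $\mathcal G$, observational law $p$ and identical interventional laws, but different attributions.* □

## 5 Conclusions

We turned the sufficiency theorem for counterfactual Shapley values into a characterization. Once total credit is tied to the total effect and duplicates are treated alike, three of the desiderata determine the method up to scale. Its cancellations and its need for counterfactual information are therefore shared by every method meeting these conditions.

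**Limitations.** We do not treat continuously distributed noise. As in [1], the desiderata are imposed across all diagrams, and our proof compares against confounded models. The proof also uses values that a given model never takes. Thm. 3.2 thus covers binary models as members of $\Omega_w$, but not EVAs defined only on binary models. For $n=1$ uniqueness is false, since the cube of $\phi^{L_3}$ then satisfies all five conditions.

## References

[1] K.-Z. Lee, D. Plečko, and E. Bareinboim. Improving causal explanations. *NeurIPS*, 2026.

[2] J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.

[3] L. S. Shapley. A value for n-person games. *Annals of Mathematics Studies*, 28, 1953.

[4] H. P. Young. Monotonic solutions of cooperative games. *International Journal of Game Theory*, 14:65–72, 1985.

[5] E. Einy and O. Haimanko. Characterization of the Shapley–Shubik power index without the efficiency axiom. *Games and Economic Behavior*, 73:615–621, 2011.

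[6] A. Casajus. The Shapley value without efficiency and additivity. Working Paper 114, University of Leipzig, 2012.

[7] E. Friedman and H. Moulin. Three methods to share joint costs or surplus. *Journal of Economic Theory*, 87:275–312, 1999.

[8] M. Sundararajan and A. Najmi. The many Shapley values for model explanation. *ICML*, 2020.

[9] M. Li, K.-Z. Lee, and E. Bareinboim. Counterfactual Shapley credit assignment. arXiv:2607.16999, 2026.

[10] R. Urbaniak et al. A computationally feasible framework for causal probabilistic explanation. arXiv:2609.04177, 2026.

[11] I. Doron-Arad and E. Mossel. It pays to brag? On counterfactual fair credit. arXiv:2611.29083, 2026.

[12] J. C. Harsanyi. A simplified bargaining model for the n-person cooperative game. *International Economic Review*, 4:194–220, 1963.

[13] J. Aczél. *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

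[14] J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28:287–313, 2000.

# Appendix

## A Theoretical Foundations

Not every array of counterfactual outcomes comes from a recursive SCM. We describe those that do, using a unit-level version of Harsanyi's dividends [12].

Fix $\mathbf U$ and a finitely supported $\mu$ with support $A$. Every law $Q$ below is finitely supported and has no constant coordinate.

A *frame* for $Q$ consists of a linear order $\prec$ on $N$ and *anchors* $x^u\in\operatorname{supp}Q$, one for each $u\in A$, that agree with $\mathbf e$. A pair $(u,t)$, with $t$ a nonempty assignment, is *free* if $t_k\ne x^u_k$ for the $\prec$-first coordinate $k$ of $t$. A *table* for the frame is a real function $a(u,t)$ that is nonzero at finitely many pairs, all of them free.

A model *represents* $(a,Q)$ if its posterior is $\mu$, its law of $\mathbf X$ is $Q$, and
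$$y-Y_z(u)=\sum_{t\subseteq z}a(u,t)\tag{2}$$
for all $u\in A$ and all supported $z$. In such a model, at supported $z$,
$$c_i(u,z)=c_i^a(u,z):=\sum_{t\subseteq z,\ i\in t}a(u,t).$$
Moreover,
$$\mathbb E[\Delta]=\langle a\rangle_Q:=\sum_{u,t}\mu(u)\,Q(t)\,a(u,t).$$

**Lemma A.1 (Representation).**

*(a) Every model in $\Omega_w$ with posterior $\mu$ represents some $(a,Q)$, for a frame with anchors $x^u=\mathbf X(u)$.*

*(b) For every $Q$, frame and table $a$, there is a model $\mathcal M[a,Q]\in\Omega_w$ that represents $(a,Q)$ and satisfies (2) for all assignments $z$.* □

*Proof.* (a) Let $\prec$ come from a topological order of the model. For supported $t$ put
$$a(u,t)=\sum_{t'\subseteq t}(-1)^{|t|-|t'|}\big(y-Y_{t'}(u)\big),$$
and put $a=0$ elsewhere. Möbius inversion gives (2).

Suppose the first coordinate $k$ of $t$ has $t_k=X_k(u)$. An intervention $t'\subseteq t-k$ acts only on later variables, so it leaves $X_k$ equal to $t_k$. By consistency, adding $t_k$ to $t'$ does not change $Y$. The terms therefore cancel in pairs, and $a(u,t)=0$.

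(b) Choose a real number $*$ that occurs neither in $\operatorname{supp}Q$ nor in any $t$ with a nonzero entry. For $u\in A$ define
$$X_k:=\begin{cases}x_k^u&\text{if }X_l=x^u_l\text{ for all }l\prec k,\\ *&\text{otherwise,}\end{cases}\qquad Y:=y-\sum_t a(u,t)\,\mathbf 1[t\subseteq\mathbf X].$$

For each $x\in\operatorname{supp}Q$, choose a distinct unit $u_x\notin A$ and set $\mathbf X:=x$ there. At all remaining units set $\mathbf X$ to a fixed anchor. Outside $A$ set $Y:=y+1$. All other endogenous variables are constants agreeing with $\mathbf e$.

Let $\lambda$ be the smallest mass of a point of $\operatorname{supp}Q$. Give $u\in A$ probability $\lambda\mu(u)$, and give $u_x$ probability $Q(x)-\lambda\,\mu\{u:x^u=x\}\ge0$. Then $\mathbf X$ has law $Q$.

Fix $u\in A$, an intervention $z$, and $t$ with $a(u,t)\neq0$. If $t\subseteq z$, then $t\subseteq\mathbf X$ under the intervention. Conversely, suppose $t\subseteq\mathbf X$, and let $k$ be the first coordinate of $t$. Since $t_k\notin\{x_k^u,*\}$, the variable $X_k$ is intervened on. Every later variable that is not intervened on then equals $*$. Hence all coordinates of $t$ are intervened on, and $t\subseteq z$.

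This proves (2). Taking $z$ empty shows that the evidence holds exactly on $A$, so the posterior is $\mu$. □

## B Counterexamples

*Proof of Prop. 3.4.* We check that each method in Table 1 satisfies four conditions and is not a multiple of $\phi^{L_3}$. It then violates the fifth by Thm. 3.2. Let $x^0\in\mathbb R^n$ agree with $\mathbf e$, and let $\mathbf 1$ be the all-ones vector.

**Shifted and cubed.** These are $\phi_i^{L_3}+1$ and $(\phi_i^{L_3})^3$. The stated properties are immediate.

**Lower index first and fewer values first.** Average $\phi^{L_3}$ with the vector of marginal contributions to $v$ along an order. The first method uses the order $1,\dots,n$. The second sorts the variables by their number of values under $Q$, averaging over all ways of breaking ties.

Both methods are efficient. Both have the form (1) with other positive coalition weights, which depend at most on $Q$. Hence both satisfy $D_1$ and $D_3$. The first has constant weights, so it satisfies $D_4$. The second satisfies $T$, because twins tie in the sorting and are symmetric in $v$.

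Now take one actual unit, with anchor $x^0$. Let $Q$ be uniform on $x^0$, $x^0+\mathbf 1$ and $x^0+(1,2,1,\dots,1)$. Take a single positive entry, at $(X_1,X_2)=(x_1^0+1,\,x^0_2+1)$. Both methods give $\phi_1<\phi_2$, whereas $\phi_1^{L_3}=\phi^{L_3}_2$.

**Equal split.** Call a model *mixed-sign* if, for each $i$, the premise of $D_1$ fails and every function $c_i(\cdot,z)$ on $A$ either vanishes or takes both signs. Put $\phi_i=\mathbb E[\Delta]/n$ on these models and $\phi=\phi^{L_3}$ elsewhere.

Then $D_1$, $B$ and $T$ hold. The premise of $D_4$ requires some $c_i(\cdot,z)$, common to both models, to be nonzero and of one sign. It never involves a mixed-sign model, so $D_4$ holds too.

Take two equally likely actual units with anchor $x^0$, and let $Q$ be uniform on $\{x^0,x^0+\mathbf 1\}$. At each singleton $X_k=x_k^0+1$, give the two units entries $-1$ and $2k$. The model $\mathcal M[a,Q]$ is mixed-sign, and its $L_3$ SVs $(2k-1)/4$ are unequal. □

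## C Proofs

### C.1 Proof of Theorem 3.1

Fix $m\ge1$ and positive numbers $p_0,\dots,p_m$ summing to one. Take one actual unit, with an anchor $x^0$ that agrees with $\mathbf e$, and let $Q(x^0+k\mathbf 1)=p_k$.

For $f,g\in\mathbb R^m$, consider the table with entry $f_k$ at the singleton $X_1=x_1^0+k$ and entry $g_k$ at the singleton $X_2=x_2^0+k$, for $k=1,\dots,m$. Write $\phi_i(f,g)$ for the attributions in the model of Lem. A.1(b). In this model $\Delta$ equals $f_k+g_k$ with probability $p_k$, and $0$ with probability $p_0$. By $B$, the total is $b(f+g)$ for some function $b$.

The function $c_1$ depends only on $f$, the function $c_2$ only on $g$, and $c_i=0$ for $i\ge3$. So $D_1$ gives
$$\phi_1(f,g)+\phi_2(f,g)=b(f+g),\qquad\phi_1(f,0)=b(f),\qquad\phi_2(0,g)=b(g),\qquad b(0)=0.$$

By $D_3$, $b$ is strictly increasing in each coordinate. For $\delta>0$, write $f\pm\delta$ for $f\pm\delta\mathbf 1$. Again by $D_3$, we have $b(f-\delta)<\phi_1(f,g)<b(f+\delta)$, and likewise for $\phi_2$. Adding the two bounds at $(f+2\delta,\,g+2\delta)$ gives
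$$b(f+\delta)+b(g+\delta)<b(f+g+4\delta)<b(f+3\delta)+b(g+3\delta).$$

Hence $b^+(f)=\lim_{\delta\downarrow0}b(f+\delta)$ is additive. A monotone additive function on $\mathbb R$ is linear [13], so $b^+$ is linear on each axis, and therefore linear. Since $b^+(f-\delta)\le b(f)\le b^+(f)$, we get $b=b^+$.

For $q\in(0,1)$, let $\psi(q)$ be the total in models with $\Delta\sim\mathrm{Bern}(q)$. It is well defined by $B$, and positive by the case $m=1$. Evaluating $b$ on basis vectors gives
$$b(f)=\sum_{k=1}^m\psi(p_k)\,f_k.$$
Taking $m=2$ and $f=(1,1)$ gives $\psi(p_1+p_2)=\psi(p_1)+\psi(p_2)$ whenever $p_1+p_2<1$. Thus $\psi$ is increasing, and $\psi(q)/q$ is constant on the rationals. It follows that $\psi(q)=\kappa q$ with $\kappa>0$.

The total is therefore $\kappa\,\mathbb E[\Delta]$ in all these models. They produce every finitely supported law with an atom at zero. In any model of $\Omega_w$, the law of $\Delta$ is of this kind, because $u'=u$ has positive probability. Condition $B$ completes the proof. □

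### C.2 Consequences of Effect Scaling and Normality

In this subsection $\mu$ is fixed, and $\phi$ satisfies efficiency, $D_3$ and $D_4$.

**Lemma C.1 (Locality and continuity).** *Let $\mathcal M$ represent $(a,Q)$ and let $\mathcal M'$ represent $(a',Q)$.*

*(a) If $a(u,t)=a'(u,t)$ for all $u$ and all supported $t\ni i$, then $\phi_i(\mathcal M)=\phi_i(\mathcal M')$. The frames may differ.*

*(b) If $a$ and $a'$ are tables for the same frame, then $|\phi_i(\mathcal M)-\phi_i(\mathcal M')|\le\langle|a-a'|\rangle_Q$.* □

*Proof.* Let $d=\max(a'-a,0)$ at pairs with $t$ supported and $i\in t$, and let $d=0$ elsewhere. In both cases $d$ is a table for the frame of $a$, and in case (a) it is zero.

Let $h$ be the indicator of the free pairs of that frame in which $t$ is a supported singleton. Every coordinate has such a pair, because no coordinate is constant. For $\delta>0$, put $\mathcal M_\delta=\mathcal M[a+d+\delta h,\,Q]$.

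By $D_3$, every attribution is larger in $\mathcal M_\delta$ than in $\mathcal M$. By efficiency, the increases sum to $\langle d+\delta h\rangle_Q$. For the variable $X_i$, $D_3$ also applies to $\mathcal M_\delta$ and $\mathcal M'$. Hence
$$\phi_i(\mathcal M')<\phi_i(\mathcal M_\delta)\le\phi_i(\mathcal M)+\langle d\rangle_Q+\delta\langle h\rangle_Q.$$
Let $\delta\downarrow0$, and then exchange the roles of the two models. □

By part (a), we may write $\phi_i(a,Q)$ without naming a model or a frame. Define the residual
$$R_i(a,Q)=\phi_i(a,Q)-\phi_i^{L_3}(a,Q).$$
The lemma also applies to $\phi^{L_3}$, by (1). We obtain:

- **(R1)** $\sum_iR_i(a,Q)=0$.
- **(R2)** $R_i(a,Q)$ depends on $a$ only through its entries at supported $t\ni i$.
- **(R3)** Within one frame, $|R_i(a,Q)-R_i(a',Q)|\le2\langle|a-a'|\rangle_Q$.

**Lemma C.2 (Transport).** *Let $a$ be a table both for a frame for $Q$ and for a frame for $Q'$. Suppose that:*

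*(i) $c_i^a(u,z)=0$ whenever $u\in A$, $i\in z$ and $Q(z)\ne Q'(z)$;*

*(ii) some pair $(u^*,t^*)$ with $i\in t^*$ is free in both frames, and $t^*$ is supported by exactly one of $Q$ and $Q'$.*

*Then $R_i(a,Q)=R_i(a,Q')$.* □

*Proof.* Say $Q(t^*)=0<Q'(t^*)$. Let $a^\pm$ be $a$ with $\pm\delta$ added at $(u^*,t^*)$. For each sign, the models $\mathcal M[a^\pm,Q]$ and $\mathcal M[a^\pm,Q']$ have the same $c_i$ at every baseline.

Consider $z\ni i$ with $Q(z)\neq Q'(z)$. The common value $c_i(u,z)$ is zero unless $u=u^*$ and $z\supseteq t^*$. In that case it is $\pm\delta$, and $Q(z)=0<Q'(z)$. This case does occur, at $z=t^*$. So $D_4$ and Lem. C.1(a) give
$$\phi_i(a^-,Q')<\phi_i(a^-,Q)=\phi_i(a,Q)=\phi_i(a^+,Q)<\phi_i(a^+,Q').$$
By Lem. C.1(b), both ends tend to $\phi_i(a,Q')$ as $\delta\downarrow0$. Thus $\phi_i(a,Q)=\phi_i(a,Q')$. The same equality holds for $\phi^{L_3}_i$, by (1) and (i). □

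### C.3 Proof of the Explanatory Uniqueness Theorem

**Sufficiency.** Conditions $D_{1,3,4}$ follow from (1), as in [1], and $B$ follows from efficiency.

Let $X_i,X_j$ be twins, and let $S\subseteq N\setminus\{i,j\}$. At unit $u$, the interventions $\mathbf X_{S\cup i}(u')$ and $\mathbf X_{S\cup j}(u')$ give $(X_i,X_j)$ the values
$$(X_i(u'),\,X_i(u)+\theta)\qquad\text{and}\qquad(X_i(u),\,X_i(u')+\theta).$$
The swap exchanges these two pairs. By induction along a topological order, all other variables agree under the two interventions. Hence
$$\Delta_{S\cup i}=\Delta_{S\cup j}\quad\text{for all }u,u'.\tag{3}$$
So symmetry implies $T$, and $\phi^{L_3}$ satisfies $T$. Multiplying by $\kappa>0$ preserves all five conditions.

**Necessity.** By Thm. 3.1, we may divide by $\kappa$ and assume efficiency. Fix a model in $\Omega_w$, with posterior $\mu$, law $Q$ and anchors $x^u=\mathbf X(u)$. Frames use these anchors unless we say otherwise. Fix $u_0\in A$ and put $x^0=x^{u_0}$.

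Call the $m$ points of $\operatorname{supp}Q$ *rows*. Choose distinct numbers $L_1,\dots,L_m$ so large that no *label*
$$\ell_k^r=x_k^0+L_r$$
is a value of $X_k$ under $Q$.

For $I\subseteq N\times\{1,\dots,m\}$, form $Q_I$ by replacing coordinate $k$ of row $r$ with $\ell_k^r$ for each $(k,r)\in I$, keeping the probability of every row. Rows that differed in a coordinate still differ there, so $Q_I$ has no constant coordinate. For $\varepsilon\in(0,1)$, put
$$Q_I^\varepsilon=(1-\varepsilon)\,Q_I+\varepsilon\,Q.$$
This law supports every anchor.

**Claim $C(I)$.** *For every order, every table $a$ for that order and every $i$, we have $R_i(a,Q_I^\varepsilon)\to0$ as $\varepsilon\downarrow0$.*

Since $Q_\varnothing^\varepsilon=Q$, the claim $C(\varnothing)$ and Lem. A.1(a) prove the theorem. We prove $C(I)$ by downward induction, assuming it for all strict supersets of $I$. For the full set this assumption is empty.

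Call a coordinate $k$ *finished* if $(k,r)\in I$ for every row $r$.

**Step 0: Reduction.** Delete the entries of $a$ with $Q_I(t)=0$. By (R3), this changes each residual by $O(\varepsilon)$.

In the remaining entries, every finished coordinate carries a label, and so differs from every anchor. The result is therefore still a table when the finished coordinates are moved to the front of the order.

Fix an order in which the finished coordinates come first. Call a table for it *reduced* if all its nonzero entries have $Q_I(t)>0$. It suffices to prove the claim for reduced tables.

**Step 1: Unfinished coordinates.** We show that $R_j(a,Q_I^\varepsilon)\to0$ for every unfinished $j$ and every reduced $a$. We work backwards through the order, so we may assume this for all $i\succ j$.

Choose $r$ with $(j,r)\notin I$. Let $z$ be row $r$ of $Q_I$, and let $z'$ be $z$ with coordinate $j$ replaced by $\ell^r_j$. For $t\subseteq z-j$, write $t+z_j$ and $t+z'_j$ for its two extensions to coordinate $j$.

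For each $u$, and each $t\subseteq z-j$ that has a coordinate before $j$, define
$$a'(u,t)=-a(u,t+z_j),\qquad a'(u,t+z_j')=a(u,t+z_j).$$
Let $a'=a$ elsewhere. The three assignments involved have the same first coordinate, with the same value, so $a'$ is a table.

The entries containing $z_j'$ are not supported by $Q_I^\varepsilon$. Hence (R2) gives two facts:

- $R_j(a',Q_I^\varepsilon)=R_j(a,Q_I^\varepsilon)$.
- Under $Q_I^\varepsilon$, the table $a'$ has the same residuals as a reduced table. So $R_i(a',Q_I^\varepsilon)\to0$ for $i\succ j$.

By (R1), it remains to show that $R_i(a',Q_I^\varepsilon)\to0$ for each $i\prec j$.

*Case 1: $z_k\ne x_k^u$ for some $u\in A$ and some $k\preceq i$.* Let $I'=I\cup\{(j,r)\}$. The laws $Q_I^\varepsilon$ and $Q_{I'}^\varepsilon$ differ only at restrictions of $z$ or $z'$ that contain $j$. For such a restriction $\tilde z$ that also contains $i$, and for every unit $\tilde u\in A$,
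$$c_i^{a'}(\tilde u,\tilde z)=\sum_{t\subseteq\tilde z-j,\ i\in t}\big[a'(\tilde u,t)+a'(\tilde u,t+\tilde z_j)\big]=0.$$
The restriction of $z'$ to $\{k,i,j\}$ is free for $u$. It is supported by $Q^\varepsilon_{I'}$ and not by $Q^\varepsilon_I$. Lem. C.2 and $C(I')$ now give $R_i(a',Q_I^\varepsilon)=R_i(a',Q_{I'}^\varepsilon)\to0$.

*Case 2: $z_k=x_k^u$ for all $u\in A$ and all $k\preceq i$.* Then $z_i$ is not a label, so $(i,r)\notin I$. Let $I'=I\cup\{(i,r)\}$.

A baseline $\tilde z\ni i$ at which $Q_I^\varepsilon$ and $Q_{I'}^\varepsilon$ differ either is a restriction of $z$ or has $\tilde z_i=\ell_i^r$. In the first case $c_i^{a'}(\cdot,\tilde z)=0$, because no $t\subseteq z$ with $i\in t$ is free for any unit. In the second case $c_i^{a'}(\cdot,\tilde z)=0$, because no nonzero entry of $a'$ has $t_i=\ell_i^r$.

The singleton $X_i=\ell_i^r$ is free for every unit, and it is supported only by $Q_{I'}^\varepsilon$. Lem. C.2 and $C(I')$ apply again.

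**Step 2: Finished coordinates.** We prove the claim for all $i$ by induction on the number of nonzero entries of a reduced table $a$, following Young [4]. For $a=0$ it follows from $D_1$.

Otherwise, let $K$ be the set of coordinates that occur in every nonzero entry. If $i\notin K$, delete the entries that omit $i$. This leaves $R_i$ unchanged by (R2) and leaves fewer entries, so $R_i\to0$. Unfinished coordinates are covered by Step 1. By (R1), it now suffices to show that
$$R_i(a,Q_I^\varepsilon)=R_j(a,Q_I^\varepsilon)\quad\text{for distinct finished }i,j\in K.\tag{4}$$

Let $\bar Q=(1-\varepsilon)Q_I+\varepsilon\,\delta_{x^0}$, where $\delta_{x^0}$ is the point mass at $x^0$. Give $\bar Q$ the frame with the same order and with every anchor equal to $x^0$. Each nonzero entry of $a$ contains a finished coordinate, so it begins with a label. Hence $a$ is also a table for this frame.

The laws $Q_I^\varepsilon$ and $\bar Q$ differ only at assignments supported by $Q$. These contain no labels, so $c_i^a$ vanishes on them. Choose a value $x_i\ne x_i^0$ that $X_i$ takes under $Q$. This singleton is free for $u_0$ in both frames. Since $i$ is finished, it is supported by $Q_I^\varepsilon$ and not by $\bar Q$. Lem. C.2 gives $R_i(a,Q_I^\varepsilon)=R_i(a,\bar Q)$, and the same holds for $j$.

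Finally, we represent $(a,\bar Q)$ by a model in which $X_i$ and $X_j$ are twins. Start from $\mathcal M[a,\bar Q]$, and on units in $A$ replace the equations for $\mathbf X$ by
$$X_i:=x_i^0,\qquad X_j:=x_j^0,\qquad X_k:=\begin{cases}x_k^0&\text{if }(X_i,X_j)=(x_i^0,x_j^0),\\ *&\text{otherwise,}\end{cases}\quad k\ne i,j.$$

Every nonzero entry has $(t_i,t_j)=(\ell_i^r,\ell_j^r)$ for a single row $r$. So $t\subseteq\mathbf X$ requires that $X_i$ and $X_j$ be intervened on, and then every $X_k$ not intervened on equals $*$. As in Lem. A.1(b), equation (2) holds.

Put $\theta=x_j^0-x_i^0$. Every point of $\operatorname{supp}\bar Q$ has $x_j=x_i+\theta$, so $X_j=X_i+\theta$ at every unit. Neither variable has an endogenous parent. The other equations involve $(X_i,X_j)$ only by testing equality with pairs whose difference is $\theta$. The swap is an involution that fixes each such pair, so these tests are invariant under it.

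Thus $X_i$ and $X_j$ are twins. Both $\phi$ and $\phi^{L_3}$ satisfy $T$, so $R_i(a,\bar Q)=R_j(a,\bar Q)$. This proves (4), the claim $C(I)$, and the theorem. □

### C.4 Proof of Corollary 3.3

(a) Efficiency implies $B$, and symmetry implies $T$ by (3). Thm. 3.2 applies, and efficiency forces $\kappa=1$.

(b) The total is $\Gamma(\text{law of }\Delta)-\Gamma(\delta_0)$, so $B$ holds. By Sec. C.1, $\Gamma(\nu)-\Gamma(\delta_0)$ equals $\kappa$ times the mean of $\nu$, for every finitely supported $\nu$ with an atom at zero. The law of each $\Delta_S$ is of this kind. The game is therefore $\kappa v$ plus a constant. □

### C.5 Proofs of Theorem 4.1 and Proposition 4.2

*Proof of Thm. 4.1.* (a) In the construction of Sec. C.1, take $m=2$, $p_1=p_2$, $f=(1,-1)$ and $g=0$. Then $\phi_1=\kappa(p_1-p_2)=0$, although the premise of $D_2$ holds for $X_1$.

(b) Write $s=\phi_i^{L_3}$, and define
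$$\phi_i=\begin{cases}s+\eta&\text{if }s>0,\text{ or if }s=0\text{ and the premise of }D_2\text{ holds for }X_i,\\ s&\text{otherwise.}\end{cases}$$
Condition $D_2$ holds by construction. Under the premise of $D_1$, we have $s=0$ and the premise of $D_2$ fails, so $\phi_i=0$. A strict inequality between two values of $s$ remains strict between the corresponding values of $\phi_i$, which gives $D_3$ and $D_4$. By (3), twins have the same $s$, and the premise of $D_2$ holds for both or for neither. This gives $T$. □

*Proof of Prop. 4.2.* It suffices to consider distributions $p$ with full support on $W$. For these, neither $A$ nor the premise of $D_2$ depends on $p$. Suppose the premise holds for $X_i$, so that $Y_{x_i'}(u)<y$ for some $u\in A$ and some supported value $x_i'$.

Let $s(u_1,u_2)$ be the Shapley value of $i$ in the game $S\mapsto y-Y_{\mathbf X_S(u_2)}(u_1)$. Then
$$p(A)\,\phi_i^{L_3}=\sum_{u_1\in A,\ u_2\in W}p(u_1)\,p(u_2)\,s(u_1,u_2).$$

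Choose $u'\in W$ such that $X_i(u')=x_i'$ and $\mathbf X(u')$ agrees with $\mathbf X(u)$ in all other coordinates. Then $u'\neq u$. In the game for $(u,u')$, coalitions without $i$ have value zero by consistency. All values are nonnegative, and $\{i\}$ has positive value. So $s(u,u')>0$. If $u'\in A$, the same reasoning gives $s(u',u)\ge0$.

The monomial $p(u)p(u')$ therefore has a positive coefficient. A nonzero homogeneous polynomial vanishes only on a null subset of the simplex. Taking the union over $i$ finishes the proof. □

### C.6 Proof of Theorem 4.3

We vary the coupling of potential outcomes while fixing their marginals, as in the bounds of Tian and Pearl [14]. All exogenous variables below are independent. Each mechanism reads any input outside the given finite sets as a fixed element of the relevant set.

For $V\ne Y$ and each configuration $\pi$ of its parents, draw $\xi_{V,\pi}\sim p(V\mid\pi)$, and set $V:=\xi_{V,\mathrm{pa}(V)}$.

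For $Y$, choose another of its values $y'\neq y$, and choose $\eta>0$ smaller than every probability $p(\cdot\mid\pi)$ of its conditional law. Draw $C\sim\mathrm{Bern}(\eta)$. Draw $\zeta$ and each $\zeta_\pi$ uniformly from $\{y,y'\}$, and draw
$$\xi_{Y,\pi}\sim\frac{p(\cdot\mid\pi)-\frac\eta2(\delta_y+\delta_{y'})}{1-\eta}.$$
If $C=0$, both models set $Y:=\xi_{Y,\mathrm{pa}(Y)}$. If $C=1$, the model $\mathcal M$ sets $Y:=\zeta$ and the model $\mathcal M'$ sets $Y:=\zeta_{\mathrm{pa}(Y)}$.

Both models lie in $\Omega_w$, have diagram $\mathcal G$, and have the conditional laws of $p$. By the truncated factorization [2], their observational and interventional laws agree.

Fix $x'\in\operatorname{supp}Q$. Let $\Pi$ and $\Pi'$ be the values of the parents of $Y$ without intervention and under $\mathrm{do}(x')$. Let $H$ be the event that $\mathbf e$ holds under $\mathrm{do}(Y=y)$. These depend only on the variables $\xi_{V,\pi}$ with $V\ne Y$, and the evidence event is $H\cap\{Y=y\}$.

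Condition on those variables and on $C$. If $C=0$ or $\Pi=\Pi'$, then $(Y,Y_{x'})$ has the same law in both models. Otherwise $Y_{x'}\mathbf 1[Y=y]$ has mean $y/2$ in $\mathcal M$ and mean $(y+y')/4$ in $\mathcal M'$. Thus
$$\mathbb E^{\mathcal M'}[Y_{x'}\mid\mathbf e]-\mathbb E^{\mathcal M}[Y_{x'}\mid\mathbf e]=\frac{\eta\,(y'-y)}{4\,p(\mathbf e)}\,P(H,\ \Pi\ne\Pi').\tag{5}$$
No two of these differences have opposite signs. We show that at least one is nonzero.

Choose a directed path from some $X_k$ to $Y$ that contains no other explanatory variable. Choose a configuration $\mathbf v$ in the support of $p$ that agrees with $\mathbf e$, and choose $x'$ that differs from $\mathbf v$ at $X_k$.

Consider the event that, for every $V\ne Y$, the variable $\xi_{V,\pi}$ equals the value of $V$ in $\mathbf v$ exactly when $\pi$ agrees with $\mathbf v$. It has positive probability. On this event $H$ holds and $\Pi$ agrees with $\mathbf v$. Under $\mathrm{do}(x')$, each successive variable on the path before $Y$ differs from its value in $\mathbf v$. So $\Pi'\neq\Pi$.

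Averaging (5) over $Q$ shows that $\mathbb E[\Delta]$ differs between the two models. By Thm. 3.1, so do their total attributions. □
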